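# The Best Data Distribution for Misspecified Value Function Estimation: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When states are observed only through their features, any estimate of the value function can magnify the misspecification error of those features. Amortila, Jiang and Szepesvári (2023) showed that under the *worst* full-support data distribution, the optimal $L_\infty$ approximation factor is of the order of the effective horizon $H=1/(1-\gamma)$. We ask what it is under the *best* data distribution. For every fixed feature dimension $d\ge2$, the answer is $H^{1/3}$, up to logarithmic factors. Every Markov chain admits a distribution under which one simple estimator has factor $\mathrm{poly}(d,\log H)\,H^{1/3}$ for all rewards. There is also a chain with two features on which no distribution and no estimator beats order $H^{1/3}$. The standard tools fall short of this rate. Stationary distributions and discounted occupancy measures force order $\sqrt H$ on every estimator, and LSTD has factor $\Theta(\sqrt{dH})$ under its own best distribution.

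## 1 Introduction

Guarantees for offline reinforcement learning (RL) usually treat the data distribution as given. Yet many algorithms alter it, by emphatic weighting, density-ratio correction or prioritized replay, in the hope of reducing the bias caused by function approximation. It is therefore natural to ask how much of this bias can be removed by choosing the distribution well.

Amortila, Jiang and Szepesvári (2023), henceforth AJS, measure the bias by the *approximation factor*. This is the error of an estimator with unlimited data, divided by the error of the best linear function. They consider *aliased* data, in which a transition reveals the reward and the features of the two states, but not the states themselves. For the $L_\infty$ norm and full-support distributions, they show that the optimal factor is of order $H$.

Their lower bound uses a very poor distribution, which puts almost all of its mass on a transient state. It leaves open whether the blow-up is caused by the distribution or by aliasing itself. We separate the two by asking: *if the data distribution is tailored to the dynamics and the features, what approximation factor remains unavoidable?*

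Table 1 gives the answer. A polynomial dependence on the horizon survives, and its exponent is $1/3$. Two natural guesses turn out to be wrong. Data gathered by following the evaluated policy is not the best data, however the initial states are chosen. And LSTD, which AJS show to be optimal in most of their settings, is suboptimal here by a power of $H$.

| Data distribution | LSTD | Best estimator |
|---|---|---|
| Worst with full support (Kolter, 2011; AJS) | $\infty$ | $\Theta(H)$ |
| Best occupancy measure | $\Theta(\sqrt{dH})$ | $\approx H^{1/2}$ |
| Best overall | $\Theta(\sqrt{dH})$ | $\approx H^{1/3}$ |

*Table 1: $L_\infty$ approximation factors under aliasing, for the worst chain with $d\ge2$ features. The symbol $\approx$ hides factors polynomial in $d$ and, in the last row, in $\log H$. For $d=1$, both entries of the last row are at most $3$.*

## 2 Problem setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $y_+=\max(y,0)$, and $\|u\|_\rho^2=\sum_s\rho(s)u(s)^2$. The letters $c,C$ in theorem statements denote positive absolute constants.

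**Markov reward processes.** A process has a finite state space $\mathcal S$, a transition matrix $P$, a discount factor $\gamma\in[0,1)$, and at each state a reward distribution on $[-1,1]$ with mean $r(s)$. Its value function is $v=(I-\gamma P)^{-1}r$. We put $H=1/(1-\gamma)$.

**Linear features.** The features $\varphi(s)\in\mathbb R^d$ are the rows of a matrix $\Phi$ of rank $d$. The linear class is $\mathcal F=\{\Phi\theta:\theta\in\mathbb R^d\}$. We regard its members as functions of the state or of the feature vector, as convenient.

**Observation model.** For a distribution $\mu$ on $\mathcal S$, draw $s\sim\mu$. Then draw a reward $R$ and a next state $s'\sim P(s,\cdot)$, independently given $s$. The estimator receives the law $\mathbb Q$ of $(x,R,x')$, where $x=\varphi(s)$ and $x'=\varphi(s')$.

We call $\mu$ an *occupancy measure* if $\mu=(1-\gamma)\rho(I-\gamma P)^{-1}$ for some distribution $\rho$. Stationary distributions are a special case.

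**Optimal approximation factors.** The factor of an estimator $\hat v$ with values in $\mathcal F$ is
$$\alpha(\hat v;P,\varphi,\mu)=\sup_{\text{rewards}}\ \frac{\|\hat v(\mathbb Q)-v\|_\infty}{\min_{f\in\mathcal F}\|f-v\|_\infty},$$
with $0/0=1$ and $y/0=\infty$ for $y>0$. Our main object is
$$\alpha^\star(d,H)=\sup_{P,\varphi}\ \inf_{\mu}\ \inf_{\hat v}\ \alpha(\hat v;P,\varphi,\mu).$$
We write $\alpha^\star_{\rm occ}(d,H)$ when $\mu$ must be an occupancy measure, and $\alpha^{\rm LSTD}(d,H)$ when $\hat v$ must be LSTD.

Thus $\mu$ may depend on $P$ and $\varphi$, but not on the rewards. Our lower bounds hold even for estimators that know $P$, $\varphi$ and $\mu$. Our upper bounds use only $\mathbb Q$ and at most one scalar that describes $\mu$.

## 3 Background

**Tests.** A *test* is a real function $g$ of the feature vector, with $\|g\|_\infty=\max_s|g(\varphi(s))|$. For a nonnegative measure $\mu$ and $e\in\mathbb R^{\mathcal S}$, define
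$$B_\mu(g,e)=\sum_s\mu(s)\,g(\varphi(s))\,(e-\gamma Pe)(s),\qquad \kappa(\mu)=\|\mu-\gamma\mu P\|_1 .$$
For a distribution $\mu$ and $f\in\mathcal F$, the quantity $B_\mu(g,v-f)=\mathbb E[g(x)(R+\gamma f(x')-f(x))]$ is determined by $\mathbb Q$.

LSTD (Bradtke and Barto, 1996) returns the $f$ that makes this quantity vanish for all linear tests. Let $D=\mathrm{diag}(\mu)$. We give LSTD factor $\infty$ if the matrix $A=\Phi^\top D(I-\gamma P)\Phi$ is singular.

**Weighted paths.** Start the chain from a distribution $\rho$. At each step, with probability $1-\gamma$, send it to a cemetery state instead of following $P$. Features and all vectors in $\mathbb R^{\mathcal S}$ are set to zero there. The killing time $\zeta$ has mean $H$. We write $x_t=\varphi(s_t)$ and $e_t=e(s_t)$.

A *weighting* is a bounded process $a_t\ge0$ that vanishes for $t\ge\zeta$ and depends only on the path and on auxiliary coins up to time $t$. It defines the measure $\mu_a(s)=\mathbb E\sum_ta_t\mathbf 1\{s_t=s\}$. Writing $B_a=B_{\mu_a}$ and $a_{-1}=0$, the Markov property gives
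$$B_a(g,e)=\mathbb E\sum_ta_t\,g(x_t)(e_t-e_{t+1}),\qquad \kappa(\mu_a)\le\mathbb E\sum_t|a_t-a_{t-1}|. \tag{1}$$
The constant weighting gives $H$ times the occupancy measure of $\rho$.

## 4 Approximation Ratios under the Best Distribution

Section 4.1 gives the upper bound on $\alpha^\star$, and Section 4.2 gives a lower bound with the same exponent.

### 4.1 A well-chosen distribution attains the cube root

We charge a test for how much it changes across a transition:
$$[g]_\mu=\gamma\sum_{s,s'}\mu(s)P(s,s')\,\big|g(\varphi(s'))-g(\varphi(s))\big|+\kappa(\mu)\|g\|_\infty .$$
For the indicator of a set, the first term is the discounted flow across the corresponding cut. Define the seminorm $N_\mu(e)=\sup_{\|g\|_\infty=1}|B_\mu(g,e)|/[g]_\mu$, which is unchanged when $\mu$ is rescaled. The *cut estimator* is
$$\hat v_{\rm cut}\in\arg\min_{f\in\mathcal F}N_\mu(v-f).$$
This is a convex program whose inputs are $\mathbb Q$ and the scalar $\kappa(\mu)$.

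**Lemma 4.1.** *If $N_\mu(u)\ge\|u\|_\infty/\beta$ for all $u\in\mathcal F$, then the cut estimator has factor at most $1+2\beta$.*

*Proof.* Abbreviate $g(s)=g(\varphi(s))$. For every $w\in\mathbb R^{\mathcal S}$,
$$B_\mu(g,w)=\sum_s(\mu-\gamma\mu P)(s)\,g(s)w(s)+\gamma\sum_{s,s'}\mu(s)P(s,s')\big(g(s')-g(s)\big)w(s').$$
Hence $N_\mu(w)\le\|w\|_\infty$. For any $f\in\mathcal F$, it follows that $N_\mu(\hat v_{\rm cut}-f)\le2N_\mu(v-f)\le2\|v-f\|_\infty$. Apply the hypothesis and the triangle inequality. ∎

The main result constructs a distribution to which this lemma applies.

**Theorem 4.2.** *For every $P$, $\gamma$ and $d$-dimensional feature map, there is a full-support distribution $\mu$ such that*
$$\alpha(\hat v_{\rm cut};P,\varphi,\mu)\le\big(Cd\log(2dH)\big)^{58}\,H^{1/3}.$$

*Proof (sketch).* Cut the killed path into roughly $n$ segments, each confined to a small ball in a suitable metric on features. Reweighting the segments costs about one unit of misspecification per segment, so about $n$ in total.

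We discard all segments except those near a few points, and add a few isolated segments that supply the information of the discarded ones. This leaves gaps in feature space. An error $u\in\mathcal F$ that rarely moves far along the path is exposed by a threshold test placed in a gap.

Otherwise $u$ moves far about $n$ times. If it does so in large steps, a linear test exposes it. If it does so in small steps, we expose it by randomly perturbing the weights. The perturbation produces a signal of order $n$ on a test that costs about $\sqrt{nH}$.

The factor is therefore about $n+\sqrt{H/n}$, and we take $n=H^{1/3}$. See Appendix A.1. ∎

We have not tried to optimize the power $58$. The theorem identifies the exponent of $H$ and shows that the dependence on $d$ is polynomial. It is not a practical numerical bound.

### 4.2 No distribution does better

**Theorem 4.3.** *For all $d\ge2$ and $H\ge1$,*
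$$\alpha^\star(d,H)\ge c\,\max\big\{H^{1/3},\ \min(d,\sqrt H)\big\}.$$

*Proof (sketch).* Take a random walk on $p$ sites whose state also remembers the previous site. The features are a constant and a monotone function of the current site. To estimate the constant component with factor well below $H/p^2$, the distribution must resemble a stationary flow. Under such a flow, the hidden memory can mask a slope of one unit per site, which costs a factor of order $p$. Taking $p\approx H^{1/3}$ gives the first term. One-hot features on the same chain give the second. See Appendix A.2. ∎

Together the two theorems give $\alpha^\star(d,H)=H^{1/3+o(1)}$ whenever $2\le d\le H^{o(1)}$. The second term of Theorem 4.3 shows that some power of $d$ is necessary in Theorem 4.2.

## 5 Approximation Ratios of the Standard Methods

Theorem 4.2 uses both an unusual distribution and an unusual estimator. We now show that neither can be replaced by its standard counterpart.

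### 5.1 LSTD attains the square root and no better

**Theorem 5.1.** *For all $d\ge2$,*
$$c\sqrt{dH}\le\alpha^{\rm LSTD}(d,H)\le1+\sqrt d\,(1+\sqrt H),$$
*and an occupancy measure attains the upper bound. Moreover, $\alpha^{\rm LSTD}(1,H)\le3$.*

*Proof (sketch).* For the upper bound, start the chain from a Kiefer–Wolfowitz design $\rho$. A pathwise identity bounds the error of LSTD directly in $L_2(\rho)$. This saves a factor $\sqrt H$ over bounding it in $L_2(\mu)$ and then using $\mu\ge\rho/H$. The lower bound uses a walk with one step of memory on the sphere, with step size $H^{-1/2}$. See Appendix B.1. ∎

The lower bound covers every reweighting of the states. It therefore limits every method that converges to a reweighted one-step TD fixed point.

### 5.2 Occupancy measures force the square root on every estimator

**Theorem 5.2.** *For all $d\ge2$, we have $c\sqrt H\le\alpha^\star_{\rm occ}(d,H)\le3\sqrt{dH}$.*

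*Proof (sketch).* The upper bound follows from Theorem 5.1. In the chain of Theorem 4.3, every occupancy measure resembles a stationary flow as long as $p$ is below a constant multiple of $\sqrt H$. See Appendix B.2. ∎

## 6 Related works

**Approximation factors for a given distribution.** The setting and the notion of an optimal asymptotic factor are those of AJS. The $\Theta(H)$ entry of Table 1 comes from their Theorems 5.4 and 5.5. Their two hard instances can be taken to differ only in the rewards, so that bound also holds in our formulation. We borrow their idea of concealing a hidden state behind reward noise. Upper bounds of order $H$ for state aggregation go back to Tsitsiklis and Van Roy (1996). In the on-policy $L_2$ norm, Tsitsiklis and Van Roy (1997) bound the factor of TD, and Mou et al. (2020) show that order $\sqrt H$ is optimal with few samples. Amortila et al. (2026) study the statistical error of LSTD. All of these works take the distribution as given.

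**Choosing the distribution.** The closest earlier work is Kolter (2011), who modifies the distribution so that the TD fixed point has a weighted $L_2$ guarantee. Emphatic and occupancy weightings serve the same purpose (Sutton et al., 2016; Hallak et al., 2016; van der Laan and Kallus, 2025). Van Roy (2006) shows that invariant weights improve the performance loss of state aggregation. Bertsekas (2018) points to the dependence of aggregation error on the weights as a subject for research. We know of no earlier work that determines the factor of the best distribution.

For regression, optimal design gives a factor of order $\sqrt d$ (Lattimore et al., 2020), and Maran and Szepesvári (2026) study how the factor depends on the design. The distribution in Theorem 5.1 combines optimal design with occupancy weighting.

**Techniques.** Testing Bellman residuals against nonlinear functions is standard (Xie and Jiang, 2021; Zanette and Wainwright, 2022). Our normalization of the tests is a graph analogue of the dual total-variation norm of Meyer (2001). The proofs also use barycentric spanners (Awerbuch and Kleinberg, 2008), determinant potentials (Abbasi-Yadkori et al., 2011), the pigeonhole step of partial coloring (Beck, 1981), and the duality of optimal recovery (DeVore et al., 2017). The link between TD and Dirichlet energy appears in Ollivier (2018).

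## 7 Conclusion

Under aliasing, a good data distribution reduces the $L_\infty$ approximation factor from order $H$ to order $H^{1/3}$, up to factors polynomial in $d$ and $\log H$, and no distribution reduces it further. Reaching this rate requires leaving behind both occupancy measures and LSTD.

We have not determined the joint dependence on $d$ and $H$, or whether the logarithms are needed. Our distribution is also obtained by an existence argument that uses the transition matrix. Finding it efficiently from samples is a natural next problem.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 4.2

Put $m=\lceil C_0d\log(2dH)\rceil$ and $W=\lfloor2^{m/d}\rfloor$, so that $W^d\le2^m$. Choose the absolute constant $C_0$ so large that $m\ge1000d$ and $W\ge(mH)^{120}$. Set
$$n=H^{1/3},\qquad M=m^5,\qquad\varepsilon=m^{-36},\qquad\delta=m^{-53}/n .$$

#### Step 1: Cutting the path into segments

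Let $\rho$ be uniform on $d$ states whose features have the largest absolute determinant. By Cramer's rule, $\|u\|_\infty\le d\|u\|_\rho$ for $u\in\mathcal F$. Start the killed path from $\rho$.

Given a positive definite matrix $\Lambda$, cut the path as follows. The first segment starts at time $0$. Suppose the current segment started at feature $x$, and the path arrives at a state of $\mathcal S$ with feature $x'$. With probability
$$\min\big\{1,\ (|\Lambda^{-1/2}(x'-x)|-1)_+\big\},$$
the segment ends and a new one starts at this state. The last segment ends at time $\zeta$.

A segment $\sigma$ is thus a time interval $[t_0,t_1)$. Write $s_\sigma=s_{t_0}$ and $\Delta_\sigma=x_{t_0}-x_{t_1}$. Let $\Sigma_\rho=\mathbb E_\rho[\varphi\varphi^\top]$, and consider the map
$$\Lambda\ \mapsto\ m^{-8}\Sigma_\rho+\frac1n\,\mathbb E\sum_\sigma\Delta_\sigma\Delta_\sigma^\top .$$
There are at most $\zeta$ segments, so the map is continuous by dominated convergence. It sends the compact convex set $\{0\preceq\Lambda-m^{-8}\Sigma_\rho\preceq4H\max_s|\varphi(s)|^2I\}$ into itself. By Brouwer's theorem it has a fixed point $\Lambda$.

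Use this $\Lambda$, and replace $\varphi$ by $\Lambda^{-1/2}\varphi$. This changes neither $\mathcal F$ nor $N_\mu$. Identify $u\in\mathcal F$ with its parameter vector, so that $u(x)=\langle u,x\rangle$. The distance between two states will mean the Euclidean distance between their features. The fixed-point equation becomes
$$|u|^2=m^{-8}\|u\|_\rho^2+\Gamma(u)/n,\qquad\text{where }\ \Gamma(u)=\mathbb E\sum_\sigma\langle\Delta_\sigma,u\rangle^2. \tag{2}$$
We record three facts.

- Every feature has $|\varphi(s)|\le dm^4\le M$, since $\|u\|_\infty\le d\|u\|_\rho\le dm^4|u|$.
- The expected number of segments is at most $1+dn\le mn$. Indeed, every segment but the last has $|\Delta_\sigma|>1$, and (2) gives $\mathbb E\sum_\sigma|\Delta_\sigma|^2\le dn$.
- During $[t_0,t_1)$, a segment stays within distance $2$ of its start.

Let $\ell_s$ be the mean of $\Delta_\sigma$ for a segment started at $s$. Then $|\ell_s|\le2M$. By the Markov property, $\Delta_\sigma$ may be replaced by $\ell_{s_\sigma}$ in any expression $\mathbb E\sum_\sigma h(s_\sigma)\Delta_\sigma$.

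#### Step 2: Choosing which segments to keep

**Lemma A.1.** *There are sets of states $\mathcal C$ and $J$, with $|\mathcal C|\le m^2$ and $|J|\le m$, and a radius $r_0\le4m-4$, such that:*

1. *The states of $J$ are at distance more than $4$ from each other, and more than $r_0+4$ from $\mathcal C$.*
2. *Every state $s$ at distance more than $r_0$ from $\mathcal C$ satisfies, for all $u$,*
$$|\langle\ell_s,u\rangle|\le2d\Big(\delta^2|u|^2+\sum_{j\in J}\langle\ell_j,u\rangle^2\Big)^{1/2}.$$

*Proof.* Start from $\mathcal C_0=\emptyset$, the distance to the empty set being infinite. In round $i$, begin with $J_i=\emptyset$ and maintain $G_i=\delta^2I+\sum_{j\in J_i}\ell_j\ell_j^\top$. As long as possible, add to $J_i$ a state $s$ that is at distance more than $4i+4$ from $\mathcal C_i$, is at distance more than $4$ from $J_i$, and has $\ell_s^\top G_i^{-1}\ell_s>1$.

Each addition more than doubles $\det G_i$. Since $(1+4mM^2/\delta^2)^d\le W^d\le2^m$, there are fewer than $m$ additions. Set $\mathcal C_{i+1}=\mathcal C_i\cup J_i$.

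Let $T_i$ consist of $\delta$ times the standard basis vectors, together with the $\ell_s$ for $s$ at distance more than $4i$ from $\mathcal C_i$. The sets $T_i$ decrease. By the stopping rule, every $b\in T_{i+1}$ has $b^\top G_i^{-1}b\le1$, and hence $|\langle b,u\rangle|\le(u^\top G_iu)^{1/2}$.

Let $V_i$ be the largest absolute determinant of $d$ vectors from $T_i$. Then $\delta^d\le V_i\le(2M)^d$ and $(2M/\delta)^d<2^m$. So some $i<m$ has $V_{i+1}\ge V_i/2$. By Cramer's rule, each vector of $T_i$ is a combination of $d$ vectors of $T_{i+1}$ with coefficients in $[-2,2]$. Take $\mathcal C=\mathcal C_i$, $J=J_i$ and $r_0=4i$. ∎

Call a segment *kept* if it starts within distance $r_0$ of $\mathcal C$, and *skipped* otherwise. Split $\Gamma=\Gamma_{\rm kept}+\Gamma_{\rm skip}$ accordingly. Let $k_t$ indicate that time $t$ lies in a kept segment, and put
$$\mathcal E(u)=\mathbb E\sum_tk_t(u_{t+1}-u_t)^2 .$$

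Let $Z\subset\mathbb R^d$ be the union of the closed balls of radius $r_0+2$ around the features of $\mathcal C$. Each kept segment stays in one connected component of $Z$. The closed balls of radius $2$ around the features of $J$ are called *probe balls*. They are disjoint from each other and from $Z$.

#### Step 3: Ladders

Call a unit vector $u$ *creeping* if $\Gamma_{\rm kept}(u)\ge n/4$ and $\mathcal E(u)\le\varepsilon n$. Such a function moves far along kept segments, but only in small steps. Put $L=m^5$.

**Lemma A.2.** *Every creeping $u$ has a* ladder, *meaning weightings $f^1,\dots,f^L$ and tests $g^1,\dots,g^L$ such that:*

1. *Each $f^q$ equals $1$ on a possibly empty initial part of each kept segment, and $0$ elsewhere.*
2. *Each $g^q$ has the form $\mathbf 1_Z\cdot(\pm u-y)_+$ with $|y|\le M$.*
3. *$B_{f^p}(g^q,\cdot)=0$ for $p<q$, and $|B_{f^q}(g^q,u)|\ge\varepsilon n$.*

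*Proof.* Since $|\langle\Delta_\sigma,u\rangle|\le2M$, we have $\mathbb E\sum_{\rm kept}|\langle\Delta_\sigma,u\rangle|\ge n/(8M)$. With $h=m^{-7}$, this gives
$$\mathbb E\sum_{\rm kept}\big(|\langle\Delta_\sigma,u\rangle|-h\big)_+\ge\frac n{8M}-mnh\ge\frac n{16M}.$$
Each summand is the measure of the set of $y\in[-M,M-h]$ for which $[y,y+h]$ lies between $u_{t_0}$ and $u_{t_1}$. So some such interval is spanned by at least $n/(32M^2)$ kept segments in expectation. Replacing $u$ by $-u$ if necessary, we obtain $y$ such that at least $m^{-11}n$ kept segments, in expectation, have $u_{t_0}\le y$ and $u_{t_1}\ge y+h$.

Put $y_q=y+qm^{-12}$ for $0\le q\le L$, and $g^q=\mathbf 1_Z\cdot(u-y_{q-1})_+$. Let $f^q_t=1$ if $t$ lies in a kept segment with $u_{t_0}\le y$, and $u<y_q$ at all times from $t_0$ through $t$. For $p<q$, the test $g^q$ vanishes wherever $f^p=1$.

The function $\psi(z)=\frac12(z-y_{q-1})_+^2$ satisfies $\psi(z')-\psi(z)\le\psi'(z)(z'-z)+\frac12(z'-z)^2$. Sum this over the steps with $f^q_t=1$. On each segment, the left side telescopes to a nonnegative number. This number is at least $\frac12m^{-24}$ on the spanning segments. Hence
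$$\tfrac12m^{-35}n\le-B_{f^q}(g^q,u)+\tfrac12\varepsilon n,$$
which gives $|B_{f^q}(g^q,u)|\ge\varepsilon n$. ∎

#### Step 4: Perturbing the weights

Let $\mathcal T$ consist of the indicators of the components of $Z$, together with the $d$ coordinate functions multiplied by $\mathbf 1_Z$. Then $|\mathcal T|\le2m^2$. We perturb $k$ so that every creeping vector is detected, while the tests in $\mathcal T$ are almost unaffected.

**Lemma A.3.** *There is a weighting $a$ with $0\le a\le2k$ and $\kappa(\mu_a)\le4mn$ such that:*

1. *$|B_a(g,u)-B_k(g,u)|\le\delta$ for all $g\in\mathcal T$ and all unit vectors $u$.*
2. *For every creeping $u$, there is a test $g$ from the ladder of some creeping vector with $|B_a(g,u)|\ge m^{-45}n$.*

*Proof.* *Selecting ladders.* For selected ladders $j=1,2,\dots$, define vectors $b^{j,q}$ by
$$\langle b^{j,q},u\rangle=B_{f^{j,q}}(g^{j,q},u)/(\varepsilon n).$$
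By (1), $|b^{j,q}|\le4m^{46}H$. Maintain the matrices $F_q=\frac12I+\sum_jb^{j,q}(b^{j,q})^\top$. While some creeping $u$ has $u^\top F_qu\le1$ for at least $L/2$ values of $q$, select the ladder of $u$.

For each of those $q$, the new vector $b$ satisfies $b^\top F_q^{-1}b\ge\langle b,u\rangle^2/u^\top F_qu\ge1$. So $\det F_q$ at least doubles, and $2m$ selections would multiply $\prod_q\det F_q$ by at least $2^{mL}$. But over $2m$ selections each factor grows by at most $(1+64m^{93}H^2)^d<2^m$. The process therefore stops with fewer than $2m$ ladders.

At that point, every creeping $u$ has more than $L/2$ values of $q$ with $\sum_j\langle b^{j,q},u\rangle^2>1/2$. For each such $q$, some $j$ has $|\langle b^{j,q},u\rangle|\ge1/m$. Hence a single ladder $j(u)$ has this property for at least $L/(4m)=m^4/4$ values of $q$. Call these values *good* for $u$.

*Random weights.* Draw all $\xi_{j,q}$ and $\xi'_{j,q}$ independently and uniformly from $\{0,m^{-7}\}$, and put
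$$a=k+\sum_{j,q}(\xi_{j,q}-\xi'_{j,q})f^{j,q}.$$
The coefficients have total absolute value at most $2mL\cdot m^{-7}\le1$, so $0\le a\le2k$. Each kept segment contributes at most $4$ to the variation of $a$. By (1), $\kappa(\mu_a)\le4mn$.

*Property 2.* Fix a creeping $u$ and let $j=j(u)$. Condition on everything except $\xi_{j,1},\dots,\xi_{j,L}$, and reveal these in decreasing order of $q$. By Lemma A.2(3), the value $B_a(g^{j,q},u)$ is determined once $\xi_{j,q}$ is revealed. If $q$ is good, its two possible values differ by at least $m^{-7}\varepsilon n/m=m^{-44}n$. Therefore
$$\Pr\Big(\max_q|B_a(g^{j,q},u)|<\tfrac12m^{-44}n\Big)\le2^{-m^4/4}.$$

A maximal $(3/W)$-separated set of creeping vectors has at most $W^d\le2^m$ elements. Moving $u$ by $3/W$ changes each $B_a(g^{j,q},u)$ by at most $24M^2H/W\le m^{-45}n$. So Property 2 fails with probability at most $2^{m-m^4/4}$.

*Property 1.* Consider the numbers $\sum_{j,q}\xi_{j,q}B_{f^{j,q}}(g,u)$, for $g\in\mathcal T$ and $u$ a standard basis vector. There are at most $2dm^2$ of them, each in $[-2M^2H,2M^2H]$. Dividing this range into $W$ equal intervals gives at most $W^{2dm^2}\le2^{2m^3}$ boxes.

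By Cauchy–Schwarz, $\xi$ and $\xi'$ lead to the same box with probability at least $2^{-2m^3}$. In that event Property 1 holds, because $4\sqrt d\,M^2H/W\le\delta$. Since $2^{-2m^3}>2^{m-m^4/4}$, some outcome has both properties. ∎

#### Step 5: The distribution

For $j\in J$, let $\mu_j(s)$ be the expected number of visits to $s$ by a single segment started at $j$. Define
$$\mu=\mu_a+n\sum_{j\in J}\mu_j .$$
Tests supported in $Z$ satisfy $B_\mu=B_a$.

We first bound the costs of tests. We have $\kappa(\mu)\le6mn$, and the last steps of all segments have total weight at most $3mn$. Together these contribute at most $12mn\|g\|_\infty$ to $[g]_\mu$. Every other step stays inside one component of $Z$ or one probe ball. Hence
$$[g]_\mu\le12mn\quad\text{if $g$ indicates a probe ball or a union of components of $Z$.} \tag{3}$$
Next let $g=\mathbf 1_Z\cdot\chi(u)$, where $\chi$ is $1$-Lipschitz and $\|g\|_\infty\le2M$. Since $a\le2k$, Cauchy–Schwarz gives
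$$[g]_\mu\le24m^6n+2\sqrt{H\,\mathcal E(u)}. \tag{4}$$

Suppose, for a contradiction, that a unit vector $u$ satisfies
$$|B_\mu(g,u)|\le\delta\,[g]_\mu\qquad\text{for every test }g. \tag{5}$$

*(a) Skipped segments are negligible.* The indicator $g$ of the probe ball of $j$ has $B_\mu(g,u)=n\langle\ell_j,u\rangle$. By (3) and (5), $|\langle\ell_j,u\rangle|\le12m\delta$. Lemma A.1 then gives $|\langle\ell_{s_\sigma},u\rangle|\le m^3\delta$ for every skipped segment. Therefore
$$\mathbb E\sum_{\rm skipped}|\langle\ell_{s_\sigma},u\rangle|\le m^4n\delta=m^{-49}. \tag{6}$$

*(b) We have $\Gamma(u)\ge n/2$.* Otherwise (2) gives $\|u\|_\rho^2>m^8/2$. After a change of sign, $u>0.7m^4$ at some state in the support of $\rho$. The set $u(Z)\subset\mathbb R$ has measure at most $8m^3$, so we can choose $y\in[0,m^4/2]\setminus u(Z)$.

The test $g=\mathbf 1_Z\mathbf 1\{u>y\}$ indicates a union of at most $m^2$ components of $Z$. Telescope $(u-y)_+$ over the segments, noting that it vanishes at the cemetery. By convexity and (6),
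$$1\le\frac{m^4}{5d}\le\mathbb E_\rho(u-y)_+\le\mathbb E\sum_\sigma\mathbf 1\{u(s_\sigma)>y\}\langle\Delta_\sigma,u\rangle\le B_k(g,u)+m^{-49}.$$
By Lemma A.3(1), (3) and (5), we have $B_k(g,u)\le m^2\delta+12mn\delta<1/2$. This is impossible.

*(c) The vector $u$ is creeping.* Apply the identity $2z(z-z')=z^2-z'^2+(z-z')^2$ to each step of each kept segment, and to each skipped segment as a whole. Summing gives
$$\|u\|_\rho^2+\mathcal E(u)+\Gamma_{\rm skip}(u)=2B_k(\mathbf 1_Zu,u)+2\,\mathbb E\sum_{\rm skipped}u(s_\sigma)\langle\ell_{s_\sigma},u\rangle .$$
By (6), the last term is at most $2m^{-44}$. By Lemma A.3(1), (4) and (5),
$$B_k(\mathbf 1_Zu,u)\le\sqrt d\,\delta+24m^6n\delta+2\delta\sqrt{H\mathcal E(u)}.$$
Hence
$$\mathcal E(u)+\Gamma_{\rm skip}(u)\le4\delta\sqrt{H\mathcal E(u)}+3m^{-44}\le\tfrac12\mathcal E(u)+8\delta^2H+3m^{-44}.$$
Since $H=n^3$, we have $\delta^2H=m^{-106}n$. Thus $\mathcal E(u)+\Gamma_{\rm skip}(u)\le\varepsilon n$. Together with (b), this gives $\Gamma_{\rm kept}(u)\ge n/4$, so $u$ is creeping.

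*(d) Contradiction.* Take the test $g$ given by Lemma A.3(2). It belongs to the ladder of a creeping vector, so (4) gives $[g]_\mu\le24m^6n+2\sqrt{Hn}\le26m^6n^2$. By (5),
$$m^{-45}n\le|B_\mu(g,u)|\le26m^6n^2\delta=26m^{-47}n,$$
which is false.

Thus every unit vector $u$ has a test with $|B_\mu(g,u)|>\delta[g]_\mu$. By compactness of the sphere, finitely many tests suffice. The property therefore survives adding a small positive mass to every state, and it is unaffected by normalizing $\mu$. We obtain a full-support distribution with
$$N_\mu(u)\ge\delta|u|\ge\delta\|u\|_\infty/M\qquad\text{for all }u\in\mathcal F.$$
Lemma 4.1 bounds the factor by $1+2m^{58}H^{1/3}$. ∎

### A.2 Proof of Theorem 4.3

Every factor is at least $1$, so we may assume $H\ge10^4$. An example can be padded to a larger dimension by adding isolated absorbing states, each with its own coordinate and zero reward. Samples from these states carry no information.

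**The chain.** Fix an integer $p$ with $2\le p\le\sqrt H/3$. Let $K$ be the symmetric walk on $\{1,\dots,p\}$ that moves left or right with probability $1/2$ each, staying put when the move is blocked. The states are the pairs $(i,j)$ with $K(i,j)>0$. The chain moves from $(i,j)$ to $(j,j')$ with probability $K(j,j')$.

Let $z(j)=\cos(\pi(j-\frac12)/p)$. Then $Kz=\cos(\pi/p)\,z$ and $z(1)=-z(p)=\|z\|_\infty$. The features depend only on the current site $j$. The class $\mathcal F$ is either $\mathrm{span}\{1,z\}$ or the space of all functions of $j$.

Fix any $\mu$ and any estimator with finite factor $\alpha$, and put $\beta=1+\alpha\le2\alpha$. Let $\mu(i\mid j)$ be the conditional law of the previous site, chosen arbitrarily if $j$ has no mass. For $g\in\mathbb R^p$, define the signed measure
$$\nu_g(i,j)=g(j)\,\mu(i\mid j)-\gamma\,g(i)K(i,j).$$
Its marginal on the current site is $(I-\gamma K)g$.

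**Lemma A.4.** *Every linear functional of norm at most $1$ on $(\mathcal F,\|\cdot\|_\infty)$ is the restriction of some $\nu_g$ with $\|\nu_g\|_1\le\beta$.*

*Proof.* Let $\mathcal N$ be the space of vectors annihilated by every $\nu_g$. For $v\in\mathcal N$, the reward $r=(I-\gamma P)v$ has $\sum_i\mu(i\mid j)r(i,j)=0$ for every $j$. Scale $v$ so that $\|r\|_\infty\le1$, and use rewards in $\{-1,1\}$ with mean $r$ or with mean $-r$.

In both cases the observed reward is a fair sign, independent of the current and next sites. The estimator therefore gives the same output for $v$ and $-v$. This forces $\|v\|_\infty\le\alpha\|v-f\|_\infty$ for every $f\in\mathcal F$, and so $\|f\|_\infty\le\beta\|f-v\|_\infty$.

Extend the given functional to $\mathcal F\oplus\mathcal N$ by making it zero on $\mathcal N$. The extension has norm at most $\beta$. A Hahn–Banach extension to $\mathbb R^{\mathcal S}$ has the same norm and annihilates $\mathcal N$, so it equals some $\nu_g$. ∎

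**Lemma A.5.** *If $\sum_jg(j)=H$ and $\|\nu_g\|_1\le b$, then $\|g-H/p\|_\infty\le4bp$.*

*Proof.* The vector $(I-\gamma K)g$ has sum $1$ and $\ell_1$ norm at most $b$, so $b\ge1$. Put $\tilde g=g-H/p$. Then $(I-\gamma K)\tilde g$ has sum $0$ and $\ell_1$ norm at most $2b$. Its partial sums are therefore at most $b$ in absolute value. These partial sums equal
$$\tfrac\gamma2\big(\tilde g(j)-\tilde g(j+1)\big)+\tfrac1H\textstyle\sum_{i\le j}\tilde g(i).$$
Since $\tilde g$ has sum $0$, we have $|\sum_{i\le j}\tilde g(i)|\le p\|\tilde g\|_\infty/2$ and $\|\tilde g\|_\infty\le p\max_j|\tilde g(j)-\tilde g(j+1)|$. Thus $(\gamma-p^2/H)\|\tilde g\|_\infty\le2bp$. Finally, $\gamma-p^2/H\ge1/2$. ∎

**Lemma A.6.** *Suppose that some $g_0$ has $\sum_jg_0(j)=H$, $\ g_0\ge H/(2p)$ and $\|\nu_{g_0}\|_1\le H/(8p)$. Then $\beta\ge p/24$.*

*Proof.* Apply Lemma A.4 to the functional $f\mapsto(f(1)-f(p))/2$, obtaining $g_1$. Evaluating at $f=1$ gives $\sum_jg_1(j)=0$. Evaluating at $f=z$ gives $(1-\gamma\cos(\pi/p))\langle g_1,z\rangle=\|z\|_\infty$, so
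$$\|g_1\|_1\ge\Big(\frac1H+\frac{\pi^2}{2p^2}\Big)^{-1}\ge\frac{p^2}6 .$$
Hence $h=g_1/g_0$ takes both signs, and $\|h\|_\infty\ge p^2/(6H)$. Now
$$\nu_{g_1}(i,j)-h(j)\,\nu_{g_0}(i,j)=\gamma K(i,j)\,g_0(i)\big(h(j)-h(i)\big).$$
Summing absolute values gives
$$\beta+\frac H{8p}\|h\|_\infty\ge\frac{\gamma H}{2p}\sum_{j<p}|h(j+1)-h(j)|\ge\frac{3H}{8p}\|h\|_\infty .$$
Therefore $\beta\ge\frac H{4p}\|h\|_\infty\ge p/24$. ∎

**Conclusion.** Suppose that $\beta<p/24$. Apply Lemma A.4 to the functional $f\mapsto\frac1p\sum_jf(j)$. This gives $g_0$ with $\sum_jg_0(j)=H$ and $\|\nu_{g_0}\|_1\le\beta\le H/(8p)$. We check that $g_0\ge H/(2p)$ for each of the two classes.

- For $\mathcal F=\mathrm{span}\{1,z\}$, take $p=\lceil H^{1/3}\rceil$. Lemma A.5 gives $\|g_0-H/p\|_\infty\le p^2/6\le H/(2p)$.
- For the class of all functions of $j$, take $p=\min(d,\lfloor\sqrt H/3\rfloor)$. Here $(I-\gamma K)g_0\equiv1/p$, so $g_0\equiv H/p$.

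In both cases Lemma A.6 yields a contradiction. Hence $\alpha\ge\beta/2\ge p/48$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1

For the upper bounds, let $f^\star$ be a best linear approximation to $v$. Put $w=v-f^\star$ and $u=\hat v_{\rm LSTD}-f^\star$. Then $B_\mu(g,u-w)=0$ for every linear test $g$.

**Upper bound for general $d$.** By Kiefer and Wolfowitz (1960), there is a distribution $\rho$ with $\|f\|_\infty\le\sqrt d\,\|f\|_\rho$ for all $f\in\mathcal F$. Let $\mu$ be its occupancy measure. For any $u$ and $w$, with $e=u-w$, summation by parts along the killed path gives
$$2\sum_{t<\zeta}u_t(e_t-e_{t+1})=(u_0-w_0)^2+\sum_{t=1}^{\zeta}(u_t-u_{t-1}-w_t)^2-\sum_{t<\zeta}w_t^2 .$$
Taking expectations with $w=0$ shows that $\theta^\top A\theta>0$ for $\theta\ne0$. So $A$ is invertible.

For the LSTD error, the left side has mean zero by (1). Hence $\|u-w\|_\rho^2\le H\|w\|_\infty^2$. This gives $\|u\|_\infty\le\sqrt d(1+\sqrt H)\|w\|_\infty$, and the bound follows.

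**Upper bound for $d=1$.** Start the killed path at a state $s^\star$ that maximizes $|\varphi|$. We may assume $\varphi(s^\star)>0$. Let $\tau\le\zeta$ be the first time at which $x_t\le0$, and take $\mu$ proportional to $\mu_a$ for $a_t=\mathbf 1\{t<\tau\}/x_t$.

By (1), $B_a(\varphi,e)=e(s^\star)-\mathbb E\,e_\tau$. In particular $B_a(\varphi,\varphi)\ge\|\varphi\|_\infty$, so $A\neq0$ and
$$\|u\|_\infty\le|B_a(\varphi,u)|=|B_a(\varphi,w)|\le2\|w\|_\infty .$$
The factor is therefore at most $3$.

**Lower bound.** Put $h=H^{-1/2}$ and $\eta=h^2/64$. Let $\mathcal X$ be a finite set of unit vectors whose convex hull contains the ball of radius $1-\eta$.

Define a kernel $K$ on $\mathcal X$ as follows. From $x$, draw $\xi$ uniformly from an orthonormal basis of $x^\perp$ and its negatives. Put $\bar z=\sqrt{1-h^2}\,x+h\xi$. Then draw $z\in\mathcal X$ with mean $(1-\eta)\bar z$. This kernel satisfies
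$$\mathbb E[z\mid x]=\lambda x\ \text{ with }\ 1-2/H\le\lambda\le1,\qquad\mathbb E\big[|z-\bar z|^2\,\big|\,x,\xi\big]=2\eta .$$

The states are all pairs $(x,z)\in\mathcal X^2$, with feature $z$. The chain moves from $(x,z)$ to $(z,z')$ with probability $K(z,z')$.

Fix $\mu$. Let $\bar\mu$ be the law of the feature and $\Sigma$ its second-moment matrix. Then $A=(1-\gamma\lambda)\Sigma$, where $0<1-\gamma\lambda\le3/H$. We may assume that $\Sigma$ is invertible. LSTD returns $\Pi v$, where $\Pi=\Phi A^{-1}\Phi^\top D(I-\gamma P)$. The columns of $A^{-1}\Phi^\top D(I-\gamma P)$ are
$$y_{x,z}=A^{-1}\big(\mu(x,z)\,z-\gamma\bar\mu(x)K(x,z)\,x\big). \tag{7}$$
We bound $\sum|y_{x,z}|$ from below, uniformly in $\mu$.

Order the eigenvalues of $\Sigma$ increasingly. Let $k=\lfloor d/2\rfloor$, and let $\sigma$ be eigenvalue number $k+1$. Let $V$ be the span of eigenvectors $1,\dots,k+1$, and let $E$ be the orthogonal projection onto eigenvectors $k+1,\dots,d$. Put $b_x=\Sigma^{-1}Ex$ and $t_x=\langle b_x,x\rangle$. Then
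$$0\le t_x\le|b_x|\le1/\sigma,\qquad\sum_x\bar\mu(x)t_x=d-k\ge d/2 .$$

Let $E_x$ be the orthogonal projection onto $V\cap x^\perp$, a space of dimension at least $k$. We have $\mathbb E|E_x\xi|^2\ge k/(d-1)\ge1/2$. So $|E_x\xi|\ge1/2$ with probability at least $1/3$. Given $\xi$, Markov's inequality gives $|z-\bar z|\le h/4$ with probability at least $1/2$. Thus, with probability at least $1/6$,
$$|E_xz|\ge h/4\qquad\text{and}\qquad|z-x|\le2h .$$

For such $z$ and any real $\omega$, the quantity $Y=|\Sigma^{-1}(x-\omega z)|$ satisfies
$$Y\ge\frac{|E_x(x-\omega z)|}\sigma\ge\frac{|\omega|h}{4\sigma},\qquad Y\ge|\langle b_x,x-\omega z\rangle|\ge|1-\omega|\,t_x-\frac{2|\omega|h}\sigma .$$
Hence $4Y\ge|\omega|ht_x$ and $9Y\ge|1-\omega|t_x$. Adding these gives $13Y\ge ht_x$. By (7),
$$\sum_{x,z}|y_{x,z}|\ge\frac{\gamma H}3\cdot\frac16\cdot\frac h{13}\cdot\frac d2=\frac{\gamma d\sqrt H}{468}.$$
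Also $\sum y_{x,z}z^\top=I$, so taking traces gives $\sum|y_{x,z}|\ge d$. Use the first bound when $\gamma\ge1/2$ and the second otherwise. In both cases $\sum|y_{x,z}|\ge d\sqrt H/936$.

Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Since $(1-\eta)\theta$ lies in the convex hull of $\mathcal X$, Khintchine's inequality gives
$$\|\Pi\|_{\infty\to\infty}=\max_{x'\in\mathcal X}\sum_{x,z}|\langle x',y_{x,z}\rangle|\ge(1-\eta)\,\mathbb E\sum_{x,z}|\langle\theta,y_{x,z}\rangle|\ge\frac1{2\sqrt d}\sum_{x,z}|y_{x,z}| .$$
Every vector is a multiple of a value function, and its distance to $\mathcal F$ is at most its norm. The factor of LSTD is therefore at least $\max\{1,\|\Pi\|_{\infty\to\infty}-1\}\ge c\sqrt{dH}$. ∎

### B.2 Proof of Theorem 5.2

The upper bound follows from Theorem 5.1. For the lower bound, assume $H\ge10^4$. Use the chain of Appendix A.2 with $\mathcal F=\mathrm{span}\{1,z\}$ and $p=\lfloor\sqrt H/3\rfloor$.

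Let $\mu$ be the occupancy measure of $\rho$, and put $g_0(j)=H\sum_i\mu(i,j)$. Then $\sum_jg_0(j)=H$ and $\nu_{g_0}=H(\mu-\gamma\mu P)=\rho$. So $\|\nu_{g_0}\|_1=1\le H/(8p)$.

Lemma A.5 gives $\|g_0-H/p\|_\infty\le4p\le H/(2p)$. Lemma A.6 then shows that every estimator has factor at least $p/48$. ∎
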